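# The Bit Cost of Bellman–Ford under Exact Sum Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maslov quantization lets a sum-aggregated Graph Neural Network (GNN) approximate $k$ steps of Bellman–Ford within any error $c$. We determine how far this construction can be improved. We consider deterministic, anonymous networks whose messages depend on the sender and the edge weight, and are added exactly in $B$ bits. Weights lie in $[0,1]$, and the degree bound $\Delta$ is at least $(k/c)^8$. At depth $k$, Maslov quantization is asymptotically optimal among linear processors on directed graphs, and nonlinearities save less than a factor two. On directed graphs, every depth $T$ requires $TB=\Omega(k^3c^{-1}\log\Delta)$, which Maslov quantization matches, and we find the optimal leading constant. On undirected graphs, tripling the depth saves a factor of order $k$, and no depth saves more than a further $O(\log\Delta)$.

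## 1 Introduction

The Bellman–Ford algorithm [4] finds the least weight $d_j(v)$ of a path with at most $j$ edges from a source to $v$, through the recurrence

$$d_j(v)=\min\Big(d_{j-1}(v),\ \min_{u\in N(v)} d_{j-1}(u)+w_{uv}\Big). \tag{BF}$$

It is the standard example of alignment between dynamic programming and GNNs [12], and a test case for the theory of learning algorithms from data [10]. Bacciu, Landolfi and Numeroso [3] showed that the alignment does not require *min* aggregation. After an exponential encoding of the weights, $k$ linear layers of a *sum*-aggregated Graph Isomorphism Network [GIN, 11] and a logarithmic decoder approximate $d_k$ within any $c>0$. Their proof takes a limit and does not quantify the precision. As we will see, the construction uses about $k^2\log\Delta/(2c)$ bits per layer, whereas min aggregation needs $O(\log(k/c))$. One may hope to close this gap with better encoders, more channels, nonlinear layers or greater depth.

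Earlier results leave this hope open. Wagstaff et al. [9] proved that a continuous sum decomposition of the exact maximum of $n$ numbers needs $n$ dimensions. We borrow their idea of cancelling common summands, but their bound concerns a single exact aggregation. Rosenbluth, Tönshoff and Grohe [8] approximate a maximum of bounded features with a sum network of size $O(1/c)$, and leave open whether cheaper simulations exist. Their impossibility results involve unbounded values. Aamand et al. [1] give logarithmic lower bounds on the message size for simulating colour refinement. The depth–width bounds of Loukas [7] also apply to min aggregation, so they cannot detect the cost of summing.

We show that every sum network, in the model of Section 2, loses at least as much as a version of (BF) that rounds to a small grid after each hop. Making these losses accumulate gives the following optimal costs, for depth $T$ and $B$ bits per sum.

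| Graphs | Networks | Optimal cost |
|---|---|---|
| directed | linear, $T=k$ | $B\approx\frac{k(k-1)}{2c}\log\Delta$, attained by [3] |
| directed or undirected | all, $T=k$ | $B\approx\frac{(k-1)(k+2)}{4c}\log\Delta$ |
| directed | all, any given $k\le T\le k^3/c$ | $TB=\Theta(k^3c^{-1}\log\Delta)$ |
| directed | all, best $T$ | $TB\approx\frac1{2c}\big(\sum_{j=2}^k\sqrt j\big)^2\log\Delta$ |
| undirected | all, best $T$ | $\Omega(k^2/c)\le TB\le O(k^2c^{-1}\log\Delta)$ |

Here $\approx$ means that the ratio tends to one as $c\to0$ and $\log\Delta/\log(k/c)\to\infty$.

## 2 Background on exact sum aggregation

**Hop-limited distances.** Graphs are finite and simple, with weights in $[0,1]$ and a source $s$. Each set $N(v)$ of in-neighbours has at most $\Delta$ elements. An undirected edge counts as two opposite edges of equal weight. We write $\operatorname{hop}(v)$ for the least $j$ with $d_j(v)<\infty$. Logarithms are binary. Throughout the paper we assume

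$$k\ge2,\qquad 0<c\le 1/8,\qquad \Delta\ge(k/c)^8,$$

and we put

$$S_1=\sum_{j=2}^k j=\frac{(k-1)(k+2)}2,\qquad S_2=\Big(\sum_{j=2}^k\sqrt j\Big)^2=\Theta(k^3).$$

**Sum networks.** A *sum network* of depth $T$ and *bandwidth* $B$ starts from $x_s^{(0)}=1$ and $x_v^{(0)}=0$ for $v\ne s$. For $t=1,\dots,T$ it computes

$$x_v^{(t)}=\mathrm{UPD}_t\Big(x_v^{(t-1)},\ \sum_{u\in N(v)}\mathrm{MSG}_t\big(x_u^{(t-1)},w_{uv}\big)\Big), \tag{1}$$

where the sum is taken in an abelian group $\Gamma_t$ with at most $2^B$ elements. The states are unrestricted. The maps are arbitrary and may depend on $k,c,\Delta$.

The network is *$c$-accurate* on a class of graphs if a decoder satisfies $|\mathrm{DEC}(x_v^{(T)})-d_k(v)|\le c$ whenever $d_k(v)<\infty$. The target $d_k$ is the tropical product $\mathbf W^{\odot k}\odot\boldsymbol\chi_s$ of [3]. The network is *linear* if its states lie in abelian groups and all the maps $\mathrm{MSG}_t(\cdot,w)$ and $\mathrm{UPD}_t$ are additive. The decoder and the dependence on $w$ remain arbitrary.

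**Scope of the model.** A GIN with any edge encoder and $d$ fixed-point accumulators of $p$ bits has $B=dp$. The model also covers real messages in $[-1,1]^d$, provided that accuracy survives errors of size $2^{-p}$ in each aggregated coordinate. Indeed, rounding the messages to multiples of $2^{-p}/\Delta$ causes such an error, and gives $B\le d(p+2\log\Delta+2)$.

We do not cover randomized networks, or messages that depend on the receiver's state (see [5]). Nor do we bound the word length of floating-point addition, which absorbs small terms and so already acts as a maximum on exponents.

**Maslov quantization.** The encoder of [3] is $w\mapsto e^{-w/h}$. To count its bits, we rescale it to take integer values, as in Yuval's encoding of min-plus products [13].

**Proposition 1.** *Maslov quantization gives a linear network of depth $k$ that is $c$-accurate on all graphs and has $B\le(\frac k{2c}+1)\Lambda+1$, where $\Lambda=k+(k-1)\log(\Delta+1)$.*

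*Proof.* Let $\gamma=\Lambda/(2c)$ and $q(w)=\lceil2^{\gamma(1-w)}\rceil$, and iterate

$$x_v^{(t)}=q(0)\,x_v^{(t-1)}+\sum_{u\in N(v)}q(w_{uv})\,x_u^{(t-1)}.$$

Then $x_v^{(k)}$ is a sum over the $k$-step walks from $s$ to $v$, where a step may stay in place at weight zero. There are at most $(\Delta+1)^{k-1}$ such walks. A walk of weight $\ell$ contributes between $2^{\gamma(k-\ell)}$ and $2^{k+\gamma(k-\ell)}$. Hence

$$0\le\log x_v^{(k)}-\gamma(k-d_k(v))\le\Lambda,$$

and the decoder $k+c-\gamma^{-1}\log x$ has error at most $c$. Arithmetic modulo $\lfloor2^{k\gamma+\Lambda}\rfloor+1$ recovers $x_v^{(k)}$ exactly. □

## 3 Approximation limits of GNNs

**Linear processors.** A linear network adds one contribution for each path, so it has to cope with very large multiplicities. This makes Proposition 1 asymptotically optimal.

**Proposition 2.** *A linear network of depth $k$ that is $c$-accurate on directed graphs has*

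$$B\ge\Big(\frac k{2c}-1\Big)\Big((k-1)\log\Delta-\log\frac kc\Big).$$

*Proof.* Let $p=\lceil k/(2c)\rceil-1$, so that $k/p>2c$. Consider graphs whose edges go from one layer to the next, with $s$ alone in layer $0$. A node of layer $j$ has state zero before time $j$. By additivity, the last sum received by a node of layer $k$ has one term for each path from $s$, and this term depends only on the weights along the path. Let $\mu_i\in\Gamma_k$ be the term for a path whose edges all weigh $i/p$.

By induction, a node of layer $j$ can be given any number of such paths between $1$ and $\Delta^{j-1}$. Put $K=\lfloor(\Delta-1)/p\rfloor\Delta^{k-2}\ge c\Delta^{k-1}/k$. For every $n\in\{0,\dots,K\}^p$ we can therefore build a node of layer $k$ that receives $\mu_p+\sum_{i=0}^{p-1}n_i\mu_i$.

Suppose that two different vectors give the same sum. After subtracting their coordinatewise minimum, they still do, and their supports are disjoint. The two resulting nodes have equal outputs, while their distances are finite and differ by at least $k/p$. This is impossible, so $2^B\ge(K+1)^p$. □

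**Rounded Bellman–Ford.** A nonlinear network can discard the multiplicities after each hop. The next construction discretizes the values, in the spirit of [8], and uses a different grid at each step.

**Proposition 3.** *There are networks, $c$-accurate on all graphs, with each of the following costs:*

1. *$T=k$ and $B\le(1+4c)\frac{S_1}{2c}\log(\Delta+1)$;*
2. *$TB\le(1+4c)\frac{S_2}{2c}\log(\Delta+1)$;*
3. *$TB=O(k^3c^{-1}\log\Delta)$, for any given $k\le T\le k^3/c$.*

*Proof.* Take positive integers $m_2,\dots,m_k$ with $\sum_j j/m_j\le2c(1-c)$. Each node keeps an estimate $e_v$, initially $0$ at $s$ and $\infty$ elsewhere. In the first layer, $s$ sends $1+\lfloor(\Delta-1)w\rfloor$ and the other nodes send zero. This yields lower estimates of $d_1$ with error at most $1/(\Delta-1)\le2c^2$.

At stage $j\ge2$, a node with finite $e_u$ rounds $e_u+w_{uv}\in[0,j]$ down to one of the numbers $ij/m_j$, $0\le i<m_j$, and sends the indicator vector of $i$. Counters modulo $\Delta+1$ add these vectors without overflow. The receiver keeps the minimum of its estimate and the values present. After stage $k$ we have $0\le d_k(v)-e_v\le2c$ whenever $d_k(v)<\infty$, and we output $e_v+c$.

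Sending $b$ counters per layer gives $B=b\log(\Delta+1)$ and depth $1+\sum_j\lceil m_j/b\rceil$. For item 1, take $b=m_j=m:=\lceil S_1/(2c(1-c))\rceil$. For item 2, take $b=1$ and $m_j=\lceil\sqrt{jS_2}/(2c(1-c))\rceil$. For item 3, take $m_j=m$ and $b=\lceil m/\lfloor T/k\rfloor\rceil$, and add idle layers if necessary. □

**Every sum network rounds.** We now show that the loss $j/m_j$ at hop $j$ is unavoidable. Fix a $c$-accurate network and let $M=\lceil k^2/c^2\rceil$. Until the end of Proposition 7, all weights are multiples of $1/M$. We measure lengths in this unit, so weights are integers in $[0,M]$.

A *$j$-node* is a node $v$ with $\operatorname{hop}(v)=j$. For $2\le j\le k$, an *item of rank $j$* is a pair $(u,w)$ formed by a $(j-1)$-node and a weight. Its *level* is $d_{j-1}(u)+w$. We treat two settings together. In each of them, nodes have a *signature* and items have a *code*.

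*Setting A: $T=k$, undirected graphs.* Let $D=\lfloor\Delta/(4M^2)\rfloor$. We use graphs of degree at most $3MD$ in which layer $j$ consists of the $j$-nodes and edges join consecutive layers. Before running the network, we attach trees so that every node has exactly $3MD$ edges of each of the $M+1$ weights. The degree is then at most $\Delta$. These trees are infinite, but cutting them at depth $k+1$ does not affect the computation at the original nodes.

By regularity, all nodes more than $t$ hops from $s$ have the same state $\bar x^{(t)}$ at time $t$, independent of the graph. The signature of a $j$-node is its state at time $j$. Its *inputs* are the items given by its edges to layer $j-1$. The code of an item of rank $j$ is

$$\mathrm{MSG}_j(x_u^{(j-1)},w)-\mathrm{MSG}_j(\bar x^{(j-1)},w)\in\Gamma_j .$$

*Setting B: any $T$, directed graphs.* Let $D=\Delta-1$. We use graphs in which $s$ has no incoming edge. Copies of such graphs can be glued at $s$ without changing any state. The signature of a node is the sequence of all its states, and its inputs are the items given by its incoming edges. The code of $(u,w)$ is the sequence of its $T$ messages, an element of $\Gamma_1\times\dots\times\Gamma_T$.

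In both settings, the code of $(u,w)$ is determined by its rank, by $w$ and by the signature of $u$. We can create a new $j$-node from a multiset of inputs, using distinct copies of repeated nodes. Its signature is determined by $j$ and the sum of their codes.

A *$j$-pair of height $y$ and gap $g$*, for integers $y,g\ge0$, consists of two $j$-nodes with equal signatures. They are a *lower* node $u$ and an *upper* node $v$ such that

$$d_j(u)\le y-g,\qquad d_j(v)\ge y .$$

Append a path of $k-j$ edges of weight zero to each of them. The two endpoints have equal signatures, hence equal outputs. Therefore every pair satisfies

$$g\le2cM. \tag{2}$$

Now take a finite list of items, all of the same rank in Setting A. Scan it in non-increasing lexicographic order of (rank, level). *Discard* the current item if there are two multisets, of at most $D$ items each and with the same sum of codes, such that:

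- the first consists of one or more copies of the current item, and possibly items kept earlier;
- the second, which may be empty, consists of items kept earlier.

Otherwise *keep* it. The *grid* $P_j$ consists of $jM$ and the levels of the kept items of rank $j$. For $x\le jM$, let $\lceil x\rceil_j$ be the least element of $P_j$ that is at least $x$.

**Proposition 4.** *(i) If at least $p\ge1$ items are kept, the group of codes has at least $((D+1)/p)^p$ elements.*

*(ii) Let $(u,v)$ be a $(j-1)$-pair of height $y$ and gap $g$. Suppose that the list contains an item with the rank, level and code of $(v,w)$. Then there is a $j$-pair of height $y'=\lceil y+w\rceil_j$ and gap $g+y'-y-w$, whose nodes have at most $D+1$ inputs each.*

*Proof.* (i) Different multisets of at most $D$ kept items have different sums. Otherwise, after cancelling their common part, the last-scanned item that remains would have been discarded. There are at least $\binom{D+p}{p}\ge((D+1)/p)^p$ such multisets.

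(ii) If the item was kept, its level is a grid point no smaller than $y+w$, hence no smaller than $y'$. It suffices to append an edge of weight $w$ to each of $u$ and $v$.

Otherwise, consider the two multisets that caused it to be discarded. Give the first to a new node $u'$, replacing each copy of the discarded item by $(u,w)$. Give the second to a new node $v'$. Give both nodes one more input, of rank $j$ and level $jM$, from a path whose edges all weigh $M$.

Then $u'$ and $v'$ are $j$-nodes with equal signatures, and $d_j(u')\le y-g+w$. Inputs of rank greater than $j$ do not contribute to $d_j(v')$. Every other input of $v'$ has a level that lies in $P_j$ and is at least $y+w$. Thus $d_j(v')\ge y'$. □

**Accumulating the losses.** A grid need not be uniform, so we follow many trajectories and average over them. The next proof builds at most $M$ pairs for each $j$. At step $j$, it may use any list that represents all items $(v,w)$ with $v$ a current upper node. In particular, the list may be chosen after step $j-1$.

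**Proposition 5.** *For any such choice of lists, the grids used satisfy*

$$\sum_{j=2}^k\frac j{|P_j|}\le\frac{2c}{1-3c}.$$

*Proof.* Call an integer $\theta$ with $2cM<\theta\le M$ a *slope*. There are $R\ge(1-2c)M$ slopes. For each of them, we maintain a $j$-pair with

$$j\theta\le y\le j\theta+g. \tag{3}$$

For $j=1$, take two nodes joined to $s$ by edges of weight $\theta$, with $y=\theta$ and $g=0$.

Suppose that the $(j-1)$-pair of slope $\theta$ has height $y$ and gap $g$, and let $\beta=\lceil j\theta\rceil_j$. By (2) and (3), $j\theta-y\in[\theta-g,\theta]\subseteq[0,M]$. So there is a least weight $w\ge0$ with $\lceil y+w\rceil_j=\beta$, and it satisfies $y+w\le j\theta$. Proposition 4 gives a $j$-pair of height $\beta$ and gap $g'=g+\beta-y-w$. Since $g'\ge\beta-j\theta\ge0$, this pair satisfies (3).

If $w=0$, then $g'\ge g+j\theta-y\ge\theta$, contradicting (2). Thus $w\ge1$. By minimality, the integers that round to $\beta$ are exactly $y+w,\dots,\beta$.

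Let $n_\beta$ be the number of slopes $\theta'$ with $\lceil j\theta'\rceil_j=\beta$. The corresponding numbers $j\theta'$ are spaced $j$ apart, so

$$g'-g=\beta-y-w\ge j(n_\beta-1).$$

Averaged over the slopes, $n_\beta$ equals $\sum_\beta n_\beta^2/R$, which is at least $R/|P_j|$ by Cauchy–Schwarz. Summing over $j$ and applying (2) to the final pairs gives

$$R\sum_{j=2}^k\frac j{|P_j|}-S_1\le2cM.$$

As $S_1\le2c^2M$, the sum is at most $2c(1+c)/(1-2c)\le2c/(1-3c)$. □

**Depth $k$.** We can now match item 1 of Proposition 3, even on undirected graphs.

**Proposition 6.** *A sum network of depth $k$ that is $c$-accurate on undirected graphs has*

$$B\ge(1-4c)\,\frac{(k-1)(k+2)}{4c}\,\Big(\log\Delta-7\log\frac kc\Big).$$

*Proof.* Work in Setting A. At step $j$, list exactly the items $(v,w)$ with $v$ a current upper node. Each layer needs only $D$ copies of each of at most $2M$ nodes, and one node of the path with weights $M$. Degrees before padding are thus at most $(D+1)+(2MD+1)\le3MD$, as required.

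By Proposition 5, some grid has at least $(1-3c)S_1/(2c)$ points. Since $S_1\ge2$, its list has at least $p=\lceil(1-4c)S_1/(2c)\rceil$ kept items, and $p\le M$. Proposition 4(i) gives $2^B\ge(\Delta/(4M^3))^p$. Finally, $4M^3\le(k/c)^7$ because $k/c\ge16$. □

The leading terms in Propositions 1 and 6 have ratio $2k/(k+2)$. Asymptotically, this is all that other encoders, extra channels and nonlinear layers can save at depth $k$. For two hops they save nothing.

**Arbitrary depth on directed graphs.** A deeper network can spread its messages over time. However, a node may have inputs of all ranks at once, so all the grids compete for the same $TB$ bits.

**Proposition 7.** *A sum network of any depth that is $c$-accurate on directed graphs has*

$$TB\ge(1-4c)\,\frac{S_2}{2c}\,\Big(\log\Delta-3\log\frac kc\Big).$$

*Proof.* Work in Setting B. Over all graphs of this setting, only finitely many triples (rank, level, code) occur. List one item for each triple, and use this same list at every step. By Cauchy–Schwarz and Proposition 5,

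$$\sum_{j=2}^k|P_j|\ge\frac{S_2}{\sum_{j=2}^k j/|P_j|}\ge(1-3c)\frac{S_2}{2c}.$$

At most $k-1\le S_2/2$ grid points do not come from kept items. Hence at least $p=\lceil(1-4c)S_2/(2c)\rceil$ items are kept, and $p\le(k/c)^3$. The group of codes has at most $2^{TB}$ elements, so Proposition 4(i) gives $2^{TB}\ge(\Delta/p)^p$. □

This matches items 2 and 3 of Proposition 3. Since $S_2/k^3\to4/9$, the best asymptotic saving in $TB$ over Maslov quantization tends to $9/4$ as $k$ grows.

**Arbitrary depth on undirected graphs.** Here a larger saving is possible. We reorder the dynamic program so that adjacent nodes always hold nearby values. Residues then suffice, an idea familiar from Viterbi decoders [6].

**Proposition 8.** *There is a network, $c$-accurate on undirected graphs, with $T=3k$ and $B=(6n+1)\log(\Delta+1)$, where $n=\lceil k/(2c)\rceil$.*

*Proof.* Round the weights down to multiples of $1/n$. This lowers $d_k$ by at most $2c$, so it suffices to compute the rounded distance exactly and add $c$. We measure lengths in units of $1/n$.

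The first $k$ layers run a breadth-first search with one counter. Nodes with $\operatorname{hop}(v)\le k$ learn this number, and the others send zero from then on. Distances below refer to the subgraph induced by the former nodes, in which $d_k$ is unchanged. Set $d_j=\infty$ for $j<0$, and define

$$J(\tau,y)=\Big\lfloor\frac{\tau+\lfloor y/n\rfloor}2\Big\rfloor,\qquad z_v(\tau)=\min\{y\in\mathbb Z: d_{J(\tau,y)}(v)\le y\}.$$

The condition in braces is monotone in $y$ and $\tau$. Moreover, $J(\tau-1,y+n)=J(\tau,y)$ and $J(\tau,y+2n)=J(\tau,y)+1$. For adjacent $u,v$ it follows that

$$z_v(\tau)\le z_v(\tau-1)\le z_v(\tau)+n,\qquad |z_u(\tau)-z_v(\tau)|\le2n. \tag{4}$$

For $\tau\in\{-1,0\}$, each node knows $z_v(\tau)=n(2\operatorname{hop}(v)-\tau)$. The source has $z_s(\tau)=0$ for $\tau\ge0$. We compute the other values for $\tau=1,\dots,2k$, using one layer for each $\tau$.

For $v\ne s$, we have $d_{J(\tau,y)}(v)\le y$ exactly when some neighbour $u$, joined by an edge of weight $w$, satisfies $d_{J(\tau,y)-1}(u)\le y-w$. Now

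$$J(\tau,y)-1=J(\tau',y-w),\qquad \tau'=\tau-2+\lfloor y/n\rfloor-\lfloor(y-w)/n\rfloor\in\{\tau-2,\tau-1\}.$$

The condition on $u$ is therefore $y-w\ge z_u(\tau')$. The sender can compute the least $y$ that satisfies it, say $\zeta_{uv}$, and then $z_v(\tau)=\min_u\zeta_{uv}$.

We have $z_u(\tau-1)\le\zeta_{uv}-w\le z_u(\tau-2)$. By (4), $\zeta_{uv}-z_v(\tau-1)\in[-2n,4n]$. So $u$ sends the indicator vector of $\zeta_{uv}$ modulo $6n+1$, and $v$ recovers the minimum from the sum.

Finally, for $0\le y\le kn$, we have $d_k(v)\le y$ exactly when $y\ge z_v(2k-\lfloor y/n\rfloor)$. The stored values thus determine $d_k(v)$. □

A lower bound must now allow for feedback from receivers to senders. We rewire a symmetric graph without changing any state, following the classical symmetry method for anonymous networks [2].

**Proposition 9.** *A sum network of any depth that is $c$-accurate on undirected graphs has $TB>k^2/(128c)-1$.*

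*Proof.* Put $k_0=\lfloor k/2\rfloor$, $\ell=k-k_0$, $A=\lfloor k_0/2\rfloor+1$ and $n=\lceil\ell/(4c)\rceil-1$. Then $An/2\ge k^2/(128c)$ and $\ell/(2n)>2c$. Suppose for a contradiction that $TB+1\le An/2$.

*The graph.* A *kind* is a pair of integers $(a,w)$ with $0\le a<A$ and $1\le w\le n$. Kinds are ordered lexicographically. For each $0\le j\le\ell$, each word $\omega\in\{1,\dots,n\}^j$ and each $a$, create a class $C(\omega,a)$ of nodes indexed by $\{+,-\}^j\times\mathbb Z_{2n}$. Join each node of $C(\emptyset,a)$ to $s$ by its own path of $k_0$ edges, each of weight $2a/k_0$.

For $|\omega|<\ell$ and all kinds $(a',w')\ge(a,w)$, join each $(\sigma,i)\in C(\omega,a')$ to the nodes

$$(\sigma+,\ i+2w')\quad\text{and}\quad(\sigma-,\ i+2w'+1)$$

of $C(\omega w,a)$. These two edges have weight $w'/n$, and we say that they have kind $(a',w')$. Every node of $C(\omega w,a)$ thus has one edge to the previous layer of each kind that is at least $(a,w)$.

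Treat $s$, and corresponding positions on the initial paths for each $a$, as further classes. Nodes of one class have equally many edges of each weight to any other class. They therefore have equal states at all times.

*Free kinds.* Fix $\omega$ with $|\omega|<\ell$. Let $\mu(a,w)$ be the sequence of $T$ messages sent by a node of $C(\omega,a)$ along an edge of weight $w/n$. Call $(a,w)$ *free for $\omega$* if there are coefficients $z(a',w')\in\{-1,0,1\}$ with

$$\sum_{(a',w')\ge(a,w)}z(a',w')\,\mu(a',w')=0,\qquad z(a,w)=1,\qquad z(A-1,n)=0.$$

The non-free kinds other than $(A-1,n)$ have distinct subset sums, since a collision would make the least kind in the symmetric difference free. There are thus at most $TB+1$ non-free kinds, and at least half of all kinds are free.

Averaging over $a$ and over words, we find $a^*$ and $\omega^*=w_1\cdots w_\ell$ such that $(a^*,w_j)$ is free for $w_1\cdots w_{j-1}$ for at least $\ell/2$ indices $j$.

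*Rewiring.* Whenever $(a,w)$ is free for $\omega$, choose coefficients $z$ as above. Modify the edges from the previous layer into $C(\omega w,a)$, changing only the last sign of their endpoint in that class. All edges of kind $(a',w')$ go to sign $-$ if $z(a',w')=1$, and to sign $+$ if $z(a',w')=-1$.

A node with last sign $\pm$ now has $1\mp z(a',w')$ edges of that kind, so its sum of messages is unchanged. Each node of the previous layer keeps the same weighted edge counts into $C(\omega w,a)$. By induction on time, no state changes.

Both graphs are simple, because the shifts $2w'$ and $2w'+1$ are all distinct modulo $2n$. Both have degree at most $4An^2\le\Delta$. Edges of kind $(A-1,n)$ never move, so the last layer remains reachable in $k$ hops.

*Distances.* Let $v\in C(\omega^*,a^*)$ have only $+$ signs. Before rewiring, $d_k(v)\le L:=2a^*+\sum_jw_j/n$.

After rewiring, a path of $k$ edges to $v$ advances one layer at each step. It passes through nodes with only $+$ signs in classes $C(w_1\cdots w_j,a_j)$, where $a_0\ge\dots\ge a_\ell=a^*$. Its $j$-th step between these classes weighs at least $w_j/n$ if $a_{j-1}=a_j$, and at least $w_j/n-1$ otherwise.

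If $a_0>a^*$, the path weighs at least $L+2(a_0-a^*)-(a_0-a^*)\ge L+1$. If $a_0=a^*$, the edge of weight $w_j/n$ is missing at every free step, so the path weighs at least $L+\ell/(2n)$. In both cases, $d_k(v)$ has grown by more than $2c$ while the output is unchanged, a contradiction. □

## 4 Conclusion

Under exact summation and for large degrees, the precision used by Maslov quantization is essentially the price of replacing a minimum by a sum. At depth $k$, no deterministic, anonymous network with sender-dependent messages improves on it by more than an asymptotic factor two. On directed graphs, greater depth improves the total cost $TB$ only by a constant. On undirected graphs, depth $3k$ saves a factor of order $k$.

Our bounds for deep networks on undirected graphs still differ by a factor $O(\log\Delta)$. Closing this gap, and determining how much randomization helps, remain open.
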